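\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\rrt}{\textsc{rrt}}

\begin{document}

\title{Probabilistic Analysis of \rrt\ Trees in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time that a Rapidly-exploring Random Tree (\rrt) with step size $\epsilon$ needs to reach a half-space in $[0,1]^d$ as $d\to\infty$. The half-space faces away from the root in a uniformly random direction and has limiting volume $p\in(0,1)$. For fixed $\epsilon$ and any root, the time is $O(\sqrt d)$ in probability if $p>\frac12$, and $e^{\Theta(\sqrt d)}$ with high probability if $p<\frac12$. If $p<\frac12$, the root is the centre and $\sqrt{\log d}\ll\epsilon\ll d^{1/4}$, the logarithm of the time is $(\frac14\Phi^{-1}(1-p)+o(1))\sqrt d$, where $\Phi$ is the normal distribution function, and no shorter step gives a smaller constant. Finally, a tree rooted at the centre with $d^{-1/2}\ll\epsilon\ll\sqrt d$ needs $e^{\Omega(\epsilon\sqrt d)}$ steps to leave any concentric cube of fixed side.
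\end{abstract}

\tableofcontents

\section{Introduction}

The Rapidly-exploring Random Tree (\rrt) of LaValle \cite{lavalle} repeatedly draws a uniform point and extends the nearest vertex towards it by a step of length at most $\epsilon$. A vertex is extended with probability equal to the volume of its Voronoi cell, so the tree is expected to move quickly into any large region that it has not visited. This is a main reason why the \rrt\ and its variants \cite{kuffner,karaman} are used for planning with many degrees of freedom.

Most analyses keep the dimension fixed. Kuffner and LaValle \cite{kuffner} and Kleinbort et al.\ \cite{kleinbort} studied probabilistic completeness, Karaman and Frazzoli \cite{karaman} studied the quality of the paths, and Arnold, Baryshnikov and LaValle \cite{arnold} studied the convex hull of a planar tree. Anand and Devroye \cite{anand} bounded the expected time to reach half of the unit square from a corner by $O(\epsilon^{-3/2})$. They remarked that the argument extends to other convex regions and, with different constants, to half of $[0,1]^d$. They also found that for small fixed $\epsilon$ the covering time is $e^{\Omega(d\log d)}$. Closest to our setting, Esposito \cite{esposito} examined concentration of measure in sampling-based planners, including the gathering of vertices in a thin shell and the effects of the step size and the root.

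Covering is slow in high dimension because small balls have tiny volume. We ask what happens when this obstacle is absent: as $d\to\infty$, how long does the \rrt\ take to reach a region holding a fixed fraction $p$ of the cube? Independent sampling needs $1/p$ points on average. We know of no earlier treatment of this question.

We answer it for half-spaces that face away from the root in a uniformly random direction. The volume $\frac12$ considered in \cite{anand} turns out to be a threshold. For fixed $\epsilon$ and any root, the time is $O(\sqrt d)$ in probability when $p>\frac12$, and $e^{\Theta(\sqrt d)}$ with high probability when $p<\frac12$. Thus the tree can ignore $49\%$ of an empty cube for a superpolynomial time, even though $49\%$ of its samples land there. The lower bound persists when $\epsilon\to0$ at any rate. For a central root and $\sqrt{\log d}\ll\epsilon\ll d^{1/4}$ we also find the constant in the exponent.

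\subsection{Organization}

After the definitions we prove a lemma on how much of a Voronoi cell a new vertex takes from its parent. The exponential upper bounds all rest on it.

We then follow the tree through two phases. In the first it falls towards the centre of the cube. In the second it grows outwards again, at a rate that is only logarithmic in time. Last, we start the tree at the centre and determine, for suitably long steps, its radius, its height and the exact exponent of the hitting time.

\section{Definitions}

\subsection{Initial Framework}

We centre the unit cube and enlarge it by the factor $\sqrt{12}$. The space and the step size become
\[
Q=[-\sqrt3,\sqrt3]^d,\qquad \rho=\sqrt{12}\,\epsilon .
\]
Under the uniform law $\mu$ on $Q$, coordinates have mean $0$ and variance $1$. The diameter of $Q$ is $\sqrt{12d}$.

Limits are taken as $d\to\infty$, and always $\rho=o(\sqrt d)$. We write w.h.p.\ for ``with probability tending to one''. Constants $c,C>0$ may change from line to line. They may depend on $\rho$ when $\rho$ is fixed.

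\begin{dfn}
The step from $v$ towards $y$ is the point $v+\eta(y-v)$, where $\eta=\min(1,\rho/|y-v|)$. Let $X_0\in Q$ and let $Y_1,Y_2,\dots$ be independent with law $\mu$. In the \rrt, the parent of $X_i$ is $X_{\gamma_i}$, where $\gamma_i=\operatorname{argmin}_{j<i}|Y_i-X_j|$, and $X_i$ is the step from $X_{\gamma_i}$ towards $Y_i$. We write $\eta_i$ for the corresponding value of $\eta$.
\end{dfn}

Let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. The \emph{mass} of a vertex at time $t$ is the $\mu$-measure of its Voronoi cell among $X_0,\dots,X_t$. Cells only shrink with time. The vertex nearest to $y$ is the one that maximizes the \emph{score}
\[
s_v(y)=y\cdot v-\tfrac12|v|^2 .
\]
If $v'$ is the step from $v$ towards $y$, then
\begin{equation}\label{eq:gain}
s_{v'}(y')-s_v(y')\ \ge\ \eta\Big((y-v)\cdot(y'-v)-\frac\rho2|y-v|\Big),
\end{equation}
where $\eta\ge\rho/\sqrt{12d}$ and $\frac\rho2|y-v|\le\rho\sqrt{3d}$. We measure progress by
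\[
\Psi_t=\int\max_{j\le t}s_{X_j}\,d\mu ,
\]
an affine function of the usual mean square quantization error of the vertices. It is nondecreasing. By Jensen's inequality and (T1) below,
\begin{equation}\label{eq:psi}
-\tfrac12\min_{j\le t}|X_j|^2\le\Psi_t\le\log\sum_{j\le t}\int e^{s_{X_j}}d\mu\le\log(t+1).
\end{equation}

\subsection{Reaching Half-spaces}

\begin{dfn}
Let $u$ be independent of the samples and uniform among unit vectors with $u\cdot X_0\le0$. For fixed $a\in\mathbb R$, the hitting time of $\{x\in Q:u\cdot x\ge a\}$ is
\[
\tau_a=\min\{n:u\cdot X_n\ge a\}.
\]
\end{dfn}

By Lindeberg's central limit theorem, the $\mu$-measure of this half-space tends in probability to $p=1-\Phi(a)$. So $a>0$ corresponds to $p<\frac12$. The condition $u\cdot X_0\le0$ makes the half-space face away from the root. It at most doubles any probability computed for a uniform unit vector.

\subsection{Standard Tools}

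We use the following facts; see \cite{blm,vershynin} for background.

\begin{itemize}
\item[(T1)] If $Y\sim\mu$, then $\E e^{x\cdot Y}\le e^{|x|^2/2}$, since $\sinh(z)/z\le e^{z^2/6}$. Hence for $|x|\le1$, $t\ge0$ and $0\le\lambda<1$,
\[
\Prob[x\cdot Y\ge t]\le e^{-t^2/2},\qquad \E e^{\lambda(x\cdot Y)^2/2}\le(1-\lambda)^{-1/2}.
\]

\item[(T2)] Let $\log n=o(d)$. Hoeffding's inequality and a union bound give, w.h.p.\ and uniformly in $j<i\le n$, that $|Y_i|^2=d+o(d)$ and $|Y_i-X_j|^2=d+|X_j|^2+o(d)$. Every step then has length $\rho$, and
\[
\eta_i=(1+o(1))\,\rho\,(d+|X_{\gamma_i}|^2)^{-1/2}.
\]

\item[(T3)] If $\mu(U)\ge e^{-\ell}$, a uniform point $Y$ of $U$ can be coupled with $Z\sim\mu$ so that $\E|Y-Z|^2\le4\ell$. For the standard Gaussian measure, Talagrand's transport inequality \cite{talagrand} gives this with $2\ell$. The coordinatewise map $z\mapsto\sqrt3(2\Phi(z)-1)$ carries that measure to $\mu$ and is $\sqrt2$-Lipschitz.

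\item[(T4)] For a finite adapted sequence $\zeta_t\in[0,\beta]$ with conditional means $m_t$ given the past,
\[
\Prob\Big[\sum m_t\ge m,\ \sum\zeta_t\le m/2\Big]\le e^{-m/(8\beta)} .
\]
Indeed, $\exp\big(\beta^{-1}\sum_{s\le t}((1-e^{-1})m_s-\zeta_s)\big)$ is a supermartingale.

\item[(T5)] If $a>0$ and $|x|\le r$, then $\Prob[u\cdot x\ge a]\le2e^{-a^2d/(2r^2)}$, by the usual bound on spherical caps \cite{ball}.

\item[(T6)] For a finite set $V$, let $w(V)=\E\max_{v\in V}G\cdot v$, where $G$ is a standard Gaussian vector. If $\max_{V}|v|^2=o(d)$ and $w(V)\ge(a+\delta)\sqrt d$ for fixed $a,\delta>0$, then $\max_V u\cdot v\ge a$ w.h.p. Indeed, $\max_VG\cdot v$ has variance at most $\max_V|v|^2$ by the Gaussian Poincar\'e inequality, and $|G|/\sqrt d\to1$ in probability.
\end{itemize}

\section{A Capturing Lemma---Voronoi Cells}

The cells of an \rrt\ depend on its whole history, so we need estimates that hold for every set that is not too small. We compare an independent pair of points with a slightly correlated pair. Chakrabarti and Regev \cite{cr} used a comparison of this kind to show that inner products between two large sets cannot concentrate.

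\begin{lem}[Capturing Lemma]\label{lem:capture}
Let $v\in Q$ and $\mu(U)\ge e^{-\ell}$. Let $Y,Y'$ be independent and uniform on $U$, let $v'$ be the step from $v$ towards $Y$, and put $\Gamma=s_{v'}(Y')-s_v(Y')$.
\begin{enumerate}
\item[(i)] Fix $\rho$. If $\ell\le\sqrt d$ and $|v|^2\ge x\sqrt d$ with $x\ge\max(1,4\sqrt3\rho)$, then $\Prob[\Gamma<\rho x/14]\le C/x$.
\item[(ii)] Fix $\rho$ and $A\ge1$. If $\ell\le2A\sqrt d$, $|v|^2\le25A\sqrt d$ and $d$ is large enough, then $\E\,\Gamma_+\ge cA^{-1/3}$, where $c$ depends only on $\rho$.
\item[(iii)] If $\rho\to\infty$ and $\ell+|v|^2=o(\rho\sqrt d)$, then $\Prob[\Gamma>0]\ge e^{-(1+o(1))\rho^2/8}$, uniformly in $U$ and $v$.
\end{enumerate}
\end{lem}

\begin{proof}
Take independent copies $(Y,Z)$ and $(Y',Z')$ of the coupling in (T3). Write $Y-v=Z+W$ and $Y'-v=Z'+W'$, and let $\omega=(\E|W|^2)^{1/2}\le|v|+2\sqrt\ell$. The inner product in \eqref{eq:gain} is
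\[
S=(Y-v)\cdot(Y'-v)=Z\cdot Z'+Z\cdot W'+W\cdot Z'+W\cdot W'.
\]
Since $Z$ has identity covariance and the two copies are independent,
\begin{equation}\label{eq:L2}
\|S\|_{L^2}\le\sqrt d+2\omega+\omega^2 .
\end{equation}

(i) We have $S-|v|^2=Y\cdot Y'-v\cdot Y-v\cdot Y'$. Taking $v=0$ in \eqref{eq:L2} gives $\|Y\cdot Y'\|_{L^2}\le C\sqrt d$. Also $\|v\cdot Y\|_{L^2}\le|v|(1+2\sqrt\ell)$. Therefore $\|S-|v|^2\|_{L^2}\le C|v|^2/\sqrt x$, and $\Prob[S<|v|^2/2]\le C/x$. Outside this event, \eqref{eq:gain} gives
\[
\Gamma\ge\frac{\rho}{\sqrt{12d}}\cdot\frac{x\sqrt d}4\ge\frac{\rho x}{14}.
\]

For the other two parts, let $0<\lambda<\frac13$, and let $\Prob_\lambda$ have density
\[
R=\prod_{i=1}^d(1+\lambda Z_iZ_i')
\]
with respect to $\Prob$; here subscripts denote coordinates. Each of the pairs $(Y,Z)$ and $(Y',Z')$ keeps its law under $\Prob_\lambda$.

(ii) Put $b=\sqrt3\rho$, $\lambda=(b+2)/\sqrt d$ and $\Xi=(S/\sqrt d-b)_+$. By \eqref{eq:gain}, $\Gamma_+\ge\rho\,\Xi/\sqrt{12}$. Expanding $R$ gives a sum of squares:
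\[
\E[SR]=\sum_{i=1}^d\ \sum_{I\subset\{1,\dots,d\}}\lambda^{|I|}\Big(\E\Big[(Y_i-v_i)\prod_{j\in I}Z_j\Big]\Big)^2 .
\]
Keep only the terms with $I=\{i\}$. By Cauchy--Schwarz, for large $d$,
\[
\E[SR]\ge\frac\lambda d\big(\E[Y\cdot Z]\big)^2\ge\frac\lambda d\big(d-2\sqrt{\ell d}\big)^2\ge(b+1)\sqrt d .
\]
H\"older's inequality now gives
\[
1\le\E[\Xi R]\le(\E\,\Xi)^{3/4}(\E\,\Xi^2)^{1/8}(\E R^8)^{1/8}.
\]
By \eqref{eq:L2}, $\E\,\Xi^2\le CA^2$. By (T1), $\E R^8\le\E e^{8\lambda Z\cdot Z'}\le e^{96\lambda^2d}\le C$. Hence $\E\,\Xi\ge cA^{-1/3}$.

(iii) Fix $\delta>0$ and put $\lambda=(1+\delta)\rho/(2\sqrt d)=o(1)$. Note that $\omega^2=o(\rho\sqrt d)$, so $\omega=o(\sqrt d)$. Under $\Prob_\lambda$, the term $Z\cdot Z'$ has mean $\lambda d$ and variance $O(d)$, and $\E_\lambda|W\cdot W'|\le\omega^2$. Given $(Y',Z')$, the coordinates of $Z$ are independent with means $\lambda Z_i'$ and variances at most $1$. Thus
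\[
\E_\lambda|Z\cdot W'|\le(\lambda\sqrt{3d}+1)\,\omega=o(\rho\sqrt d),
\]
and likewise for $W\cdot Z'$. With $\Prob_\lambda$-probability tending to one we therefore have
\[
S=(1+\delta+o(1))\frac{\rho\sqrt d}2,\qquad |Y-v|\le|Z|+|W|=(1+o(1))\sqrt d,
\]
and so $\Gamma>0$ by \eqref{eq:gain}.

Under $\Prob_\lambda$, $\log R$ is a sum of independent terms. It has mean $(1+o(1))\lambda^2d/2$ and variance $O(\lambda^2d)$, and $\lambda^2d\to\infty$. So $\log R\le(1+\delta)^3\rho^2/8$ with $\Prob_\lambda$-probability tending to one. For large $d$,
\[
\Prob[\Gamma>0]=\E_\lambda\big[R^{-1}\mathbf 1_{[\Gamma>0]}\big]\ge\tfrac12e^{-(1+\delta)^3\rho^2/8}.
\]
Since $\delta$ is arbitrary, this proves (iii).
\end{proof}

In words, a vertex far from the centre loses almost all of its cell to its first child. Near the centre, a child still raises the score on part of the cell, though with long steps we can only guarantee a fraction of about $e^{-\rho^2/8}$.

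\section{Phase 1---Falling to the Centre}

In this section the step size is fixed and the root is arbitrary. As long as it is far from the centre, the tree is a single path running inwards. This already settles half-spaces of volume above $\frac12$.

\begin{thm}\label{thm:easy}
Fix $\epsilon>0$ and $a<0$. For any root, $\tau_a=O(\sqrt d)$ in probability, that is,
\[
\lim_{K\to\infty}\limsup_{d\to\infty}\Prob[\tau_a>K\sqrt d]=0 .
\]
\end{thm}

\begin{proof}
Fix $\delta>0$ and let $n=\lceil13\sqrt d/(\rho\delta^2)\rceil$. By (T1), w.h.p.\ both $|Y_i\cdot X_j|$ and $|Y_i\cdot Y_j|$ are at most $\delta^2d/8$ for all $j<i\le n$. Suppose that this holds and that $|X_j|^2\ge\delta^2d$ for all $j\le n$.

For $j<i<k\le n$ we then have $(Y_i-X_j)\cdot(Y_k-X_j)\ge\delta^2d/2>\rho\sqrt{3d}$. By \eqref{eq:gain}, each child is nearer than its parent to every later sample. No vertex has two children, so the tree is a path. Along it,
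\[
|X_i|^2\le|X_{i-1}|^2-2\eta_i\big(|X_{i-1}|^2-Y_i\cdot X_{i-1}\big)+\rho^2\le|X_{i-1}|^2-\tfrac14\rho\delta^2\sqrt d .
\]
This cannot hold for $n$ steps, since $|X_0|^2\le3d$.

So w.h.p.\ a vertex $z$ with $|z|^2<\delta^2d$ exists by time $n$. Given the tree, Chebyshev's inequality gives $\Prob[u\cdot z<a]\le2\delta^2/a^2$. Now let $\delta\to0$.
\end{proof}

For the second phase we need a vertex within distance $O(d^{1/4})$ of the centre. The tree may branch before it gets there, so we follow $\Psi_t$ in place of a single path.

\begin{lem}\label{lem:fall}
Fix $\epsilon>0$. There is a constant $x_0$ such that, for any root, w.h.p.\ some vertex born by time $e^{\sqrt d/3}$ has squared norm less than $x_0\sqrt d$.
\end{lem}

\begin{proof}
Let $x_0$ be a large power of $4$; the constants below do not depend on it. Let $x\in[x_0,3\sqrt d]$ be a power of $4$, let $\Lambda=\sqrt x$, and let $\sigma_x$ be the first time that a vertex has squared norm less than $x\sqrt d$. We only consider times up to $e^{\sqrt d/3}$.

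Call a cell \emph{large} if its mass is at least $e^{-\sqrt d}$. Let $q_t$ be the sum of the squared masses of the large cells at time $t$. Let $g_t\in[0,1]$ be the measure of that part of the parent's cell on which step $t$ raises the best score by at least $\rho x/14$. Then $\Psi_t-\Psi_{t-1}\ge\rho xg_t/14$. From time $\sigma_{4x}$ on, \eqref{eq:psi} keeps $\Psi_t$ in $[-2x\sqrt d,\sqrt d]$. Hence, with $C_1=42/\rho$,
\begin{equation}\label{eq:budget}
\sum_{t>\sigma_{4x}}g_t\le C_1\sqrt d .
\end{equation}

\emph{One window.} For $n\ge1$, call the window $(n,\Lambda n]$ \emph{productive} if $\sigma_x\le\Lambda n$ or $\sum_{n<t\le\Lambda n}g_t\ge\sqrt\Lambda$. We claim that, given $\mathcal F_n$, this has probability at least $\frac12$. Work conditionally on $\mathcal F_n$, and define the decreasing events
\[
E_t=\Big\{\sigma_x>t,\ \sum_{n<s\le t}g_s<\sqrt\Lambda\Big\},\qquad n\le t\le\Lambda n .
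\]
On $E_t$, Lemma \ref{lem:capture}(i) applies to every large cell, so $\E[g_{t+1}\mid\mathcal F_t]\ge q_t/2$. Since $\sum_tg_{t+1}\mathbf 1_{E_t}\le\sqrt\Lambda+1$,
\begin{equation}\label{eq:q}
\sum_{t=n}^{\Lambda n-1}\E[q_t\mathbf 1_{E_t}]\le4\sqrt\Lambda .
\end{equation}

Call a vertex \emph{used} at time $t$ if it received a child during $(n,t]$. Let $r_t$ be the total mass of the used vertices and $f_t$ the number of unused ones. The difference $r_{t+1}-r_t$ is at most the mass that the parent retains after step $t+1$. On $E_t$, this retained mass has conditional mean at most $Cq_t/\Lambda^2+e^{-\sqrt d}$, by Lemma \ref{lem:capture}(i). The second term accounts for cells that are not large. With \eqref{eq:q} we get
\[
\E[r_t\mathbf 1_{E_t}]\le C\Lambda^{-3/2}+e^{-2\sqrt d/3}\le C\Lambda^{-3/2}.
\]
The number $f_t$ rises by one when the parent is already used, and otherwise stays the same. Therefore
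\[
\E[f_t\mathbf 1_{E_t}]\le n+1+\sum_{n\le s<t}\E[r_s\mathbf 1_{E_s}]\le Cn .
\]
The masses sum to one, so Cauchy--Schwarz gives
\[
1\le r_t+(t+1)e^{-\sqrt d}+\sqrt{f_tq_t}.
\]
By \eqref{eq:q} we can choose $t$ with $\E[q_t\mathbf 1_{E_t}]\le8/(n\sqrt\Lambda)$. Multiplying the last display by $\mathbf 1_{E_t}$, taking expectations and using Cauchy--Schwarz again,
\[
\Prob[E_{\Lambda n}]\le\Prob[E_t]\le C\Lambda^{-1/4}\le\tfrac12
\]
if $x_0$ is large. This proves the claim.

\emph{All windows.} Start at time $1$ and take the values of $x$ in decreasing order. For the first value, $\sigma_{4x}=0$. Give each $x$ a stage of
\[
J_x=\big\lceil4(C_1+1)\sqrt d\,x^{-1/4}\big\rceil\ge cd^{3/8}
\]
consecutive windows. The logarithm of the total time is at most $C\sqrt d\sum_{x\ge x_0}x^{-1/4}\log x$, where the sum is over powers of $4$. This is below $\sqrt d/3$ if $x_0$ is large.

There are $O(\log d)$ stages. By (T4), w.h.p.\ every stage has more than $J_x/4$ productive windows. If a stage began at or after $\sigma_{4x}$ and ended before $\sigma_x$, these windows would violate \eqref{eq:budget}. By induction, $\sigma_{x_0}$ occurs by the end of the last stage.
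\end{proof}

\section{Phase 2---Hitting Times}

We turn to half-spaces of volume below $\frac12$, beginning with the lower bound.

\subsection{The Lower Bound}

Choosing the nearest of $n$ vertices can only bias a sample by about $\sqrt{2\log n}$ in a given direction, on average along a line of descent.

\begin{lem}\label{lem:path}
Let $n\to\infty$, let $e_j$ be $\mathcal F_j$-measurable vectors with $|e_j|\le1$, and fix $\delta>0$. There is $k=k(\delta)$ such that w.h.p.\ all $0\le i_0<\dots<i_k\le n$ satisfy
\[
\sum_{l=1}^k(Y_{i_l}\cdot e_{i_{l-1}})^2\le(2+\delta)k\log n .
\]
\end{lem}

\begin{proof}
Apply (T1) conditionally $k$ times with $\lambda=1-1/k$. A given sequence violates the bound with probability at most $k^{k/2}n^{-(1+\delta/2)(k-1)}$. There are at most $n^{k+1}$ sequences, so any $k>1+4/\delta$ will do.
\end{proof}

\begin{thm}\label{thm:lower}
Fix $a>0$. For any root and any step size $\epsilon=o(\sqrt d)$, w.h.p.
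\[
\log\tau_a\ge(1-o(1))\,\frac{a^2\sqrt d}{2a+\sqrt{12}\,\epsilon}.
\]
\end{thm}

\begin{proof}
Let $L=a^2\sqrt d/(2a+\rho)$, which tends to infinity and is $o(d)$. Fix a small $\delta>0$ and put $n=\lfloor e^{(1-3\delta)L}\rfloor$. Define
\[
\xi_0=0,\qquad\xi_i=(1-\eta_i)\xi_{\gamma_i}+\eta_iY_i .
\]
By induction, $X_i-\xi_i$ is a nonnegative multiple of $X_0$. Hence $u\cdot X_i\le u\cdot\xi_i$, and it suffices to bound $|\xi_i|$. We work on the events of (T2) and of Lemma \ref{lem:path} with $e_j=\xi_j/|\xi_j|$, where $0/0=0$.

Put $t_i=Y_i\cdot e_{\gamma_i}$ and
\[
\kappa=1+\frac\rho{2a},\qquad\alpha=2-\frac1\kappa=\frac{2(a+\rho)}{2a+\rho}\in[1,2].
\]
Expand $|\xi_i|^2$, and use $2r|t|\le r^2/\kappa+\kappa t^2$ together with $\eta_i|Y_i|^2\le(1+o(1))\rho\sqrt d$. This gives
\[
|\xi_i|^2\le\big(1-\eta_i(\alpha-\eta_i)\big)|\xi_{\gamma_i}|^2+\eta_i\big(\kappa t_i^2+(1+o(1))\rho\sqrt d\big).
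\]

Let $X_j$ be the ancestor $k$ generations above $X_i$. Since $k\rho=o(\sqrt d)$, (T2) shows that the $k$ values of $\eta$ between them all equal $(1+o(1))\eta_i$. Also $2\kappa\log n\le a\sqrt d$. Iterating the inequality and applying Lemma \ref{lem:path},
\[
|\xi_i|^2\le\big(1-(1-o(1))k\eta_i\alpha\big)|\xi_j|^2+(1+o(1))k\eta_i(1+\delta)(a+\rho)\sqrt d .
\]
For large $d$, the bound
\[
|\xi|^2\le r^2:=(1+\delta)^2\frac{(a+\rho)\sqrt d}{\alpha}=(1+\delta)^2\frac{(2a+\rho)\sqrt d}2
\]
therefore passes from $\xi_j$ to $\xi_i$. It also holds at depths less than $k$, where $|\xi|^2=O(\rho^2)=o(\rho\sqrt d)$. So it holds for all $i\le n$. By (T5),
\[
\Prob[\tau_a\le n]\le o(1)+2(n+1)e^{-L/(1+\delta)^2}=o(1).\qedhere
\]
\end{proof}

\subsection{The Upper Bound}

For a fixed step size, this lower bound has the right order.

\begin{thm}\label{thm:main}
Fix $\epsilon>0$ and $a>0$. There are constants $A_0,A>0$, depending only on $a$ and $\epsilon$, such that for any root, w.h.p.
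\[
e^{A_0\sqrt d}\le\tau_a\le e^{A\sqrt d}.
\]
\end{thm}

\begin{proof}
Theorem \ref{thm:lower} gives the lower bound. For the upper bound let $A\ge x_0$, $n_0=\lfloor e^{\sqrt d/3}\rfloor$ and $n=\lfloor e^{A\sqrt d}\rfloor$. By Lemma \ref{lem:fall}, we may condition on $\mathcal F_{n_0}$ and assume that the tree has a vertex $z$ with $|z|^2<x_0\sqrt d$.

The cell of a vertex $v$ lies in $\{y:y\cdot(v-z)\ge(|v|^2-|z|^2)/2\}$. If $|v|>|z|$, its mass is thus at most $e^{-(|v|-|z|)^2/8}$, by (T1). Now call a vertex \emph{large} if its mass is at least $e^{-2A\sqrt d}$. Every large vertex has $|v|^2\le25A\sqrt d$. At any time $t\in[n_0,n]$, the other vertices have total mass at most $2e^{-A\sqrt d}$. So the squared masses of the large vertices sum to at least $1/(4(t+1))$.

If the parent $v$ at step $t+1$ is large and has cell $U$, put
\[
\zeta_{t+1}=\int_U(s_{X_{t+1}}-s_v)_+\,d\mu .
\]
Otherwise put $\zeta_{t+1}=0$. Then $\Psi_{t+1}-\Psi_t\ge\zeta_{t+1}$. In the first case,
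\[
\zeta_{t+1}\le\int|(X_{t+1}-v)\cdot(y-v)|\,d\mu(y)\le\rho(1+|v|)=O(d^{1/4}).
\]
Lemma \ref{lem:capture}(ii) gives $\E[\zeta_{t+1}\mid\mathcal F_t]\ge cA^{-1/3}/(t+1)$. Over $n_0\le t<n$, these means sum to at least $cA^{2/3}\sqrt d$. By (T4) and \eqref{eq:psi}, w.h.p.
\[
\Psi_n\ge(cA^{2/3}-x_0/2)\sqrt d\ge3(a+1)\sqrt d ,
\]
provided $A$ is large enough.

Let $V$ be the set of large vertices at time $n$. All scores and inner products are $O(d)$, and the remaining cells have exponentially small mass. Hence
\[
\Psi_n\le\int\max_{v\in V}y\cdot v\,d\mu(y)+o(1).
\]
Given $Y\sim\mu$, choose independent signs whose means are the coordinates of $Y/\sqrt3$. Multiply them by the absolute values of independent standard normal variables. This produces a standard Gaussian vector $G$ with $Y=\sqrt{3\pi/2}\;\E[G\mid Y]$. By Jensen's inequality, the last integral is at most $3w(V)$. Thus $w(V)\ge(a+\frac12)\sqrt d$ for large $d$, and (T6) gives $\tau_a\le n$ w.h.p.
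\end{proof}

\section{Growth from the Centre}

From now on $X_0=0$. There is no first phase, and the step size may grow with $d$.

\subsection{Euclidean Distances}

We begin with an upper bound on the radius that does not involve the dimension.

\begin{lem}\label{lem:radius}
If $X_0=0$, $n\to\infty$ and $\rho^2=o(\log n)$, then w.h.p.
\[
\max_{i\le n}|X_i|^2\le(8+o(1))\log n .
\]
\end{lem}

\begin{proof}
Let $e_j=X_j/|X_j|$, with $e_0=0$. The sample $Y_i$ is at least as near to $X_{\gamma_i}$ as to the root, so $|X_{\gamma_i}|\le2\,Y_i\cdot e_{\gamma_i}$. By Lemma \ref{lem:path}, w.h.p.\ every vertex lies within $k$ generations of an ancestor with squared norm at most $4(2+\delta)\log n$. Finally, $k\rho=o(\sqrt{\log n})$.
\end{proof}

The matching lower bound is deterministic. It says that the tree cannot fold back on itself.

\begin{lem}\label{lem:sep}
Suppose that $\eta_i\le\bar\eta<1$ for all $i\le n$. Then for $j<i\le n$,
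\begin{equation}\label{eq:sep}
|X_i-X_j|^2\ge(1-\eta_i)|X_{\gamma_i}-X_j|^2+\rho^2 .
\end{equation}
If $X_i$ and $X_j$ are $k$ edges apart, then
\[
|X_i-X_j|^2\ge\rho^2\,\frac{1-(1-\bar\eta)^k}{\bar\eta}.
\]
\end{lem}

\begin{proof}
Let $v=X_{\gamma_i}$. The inequality $|Y_i-X_j|\ge|Y_i-v|$ is equivalent to $2(Y_i-v)\cdot(v-X_j)\ge-|v-X_j|^2$. Expanding $|v-X_j+\eta_i(Y_i-v)|^2$ gives \eqref{eq:sep}. Since $X_j$ is older than $X_i$, the path between them passes through $v$. The second claim follows by induction on $k$.
\end{proof}

Together the two lemmas bound every coordinate of every vertex.

\begin{thm}\label{thm:cube}
Fix $b\in(0,\frac12)$, and let $\epsilon\sqrt d\to\infty$ and $\epsilon=o(\sqrt d)$. W.h.p., an \rrt\ rooted at the centre of $[0,1]^d$ stays inside $[\frac12-b,\frac12+b]^d$ for at least
\[
\exp\Big(\Big(\frac{\sqrt3}2-o(1)\Big)\,b\,\epsilon\sqrt d\Big)
\]
steps.
\end{thm}

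\begin{proof}
Fix a small $\delta>0$ and let $n=\lfloor\exp((1-\delta)b\rho\sqrt d/4)\rfloor$. Then $\rho^2=o(\log n)$ and $\log n=o(d)$. By (T2), w.h.p.\ $D:=\min_{i\le n}|Y_i-X_{\gamma_i}|\ge(1-o(1))\sqrt d$. By \eqref{eq:sep} with $j=0$, and by the triangle inequality,
\[
|X_i|^2\ge(1-\eta_i)|X_{\gamma_i}|^2+\eta_i\rho D,\qquad
\|X_i\|_\infty\le(1-\eta_i)\|X_{\gamma_i}\|_\infty+\eta_i\sqrt3 .
\]
Induction gives $\|X_i\|_\infty\le\sqrt3\,|X_i|^2/(\rho D)$. By Lemma \ref{lem:radius}, this is w.h.p.\ at most $(1-\delta+o(1))\sqrt{12}\,b$ for all $i\le n$. Dividing by $\sqrt{12}$ returns us to the unit cube.
\end{proof}

No random direction is involved here. The bound applies to the slab $[0.51,1]\times[0,1]^{d-1}$, and even to the complement of $[0.49,0.51]^d$, whose volume is $1-50^{-d}$.

\subsection{Height and Depth}

For long steps, the Capturing Lemma bounds the degrees tightly enough to determine the shape of the tree.

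\begin{thm}\label{thm:shape}
Let $X_0=0$ and $n\to\infty$, and suppose that
\[
\log\log n=o(\rho^2),\qquad\rho^2=o(\log n),\qquad\log n=o(\rho\sqrt d).
\]
Then w.h.p.\ the tree at time $n$ has the following properties.
\begin{enumerate}
\item[(i)] No vertex has more than $e^{(1+o(1))\rho^2/8}$ children.
\item[(ii)] Any two vertices $k$ edges apart are at squared distance at least $(1-o(1))\rho^2k$.
\item[(iii)] The height is $(8+o(1))\rho^{-2}\log n$. All but $o(n)$ vertices have depth $(8+o(1))\rho^{-2}\log n$ and squared norm $(8+o(1))\log n$.
\end{enumerate}
\end{thm}

\begin{proof}
Call a vertex \emph{regular} while its mass is at least $n^{-3}$ and its squared norm is at most $9\log n$. By Lemma \ref{lem:radius} and a union bound, w.h.p.\ only regular vertices receive children.

Fix $j$. If $X_j$ is regular and is chosen at step $t$, let $\zeta_t$ be the fraction of its cell that it loses in this step. Otherwise let $\zeta_t=0$. Given $\mathcal F_{t-1}$ and $\gamma_t=j$, the sample is uniform on the cell. So in the first case Lemma \ref{lem:capture}(iii) bounds the conditional mean of $\zeta_t$ below by some $\theta=e^{-(1+o(1))\rho^2/8}$.

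Let $\Delta=\lceil24\theta^{-1}\log n\rceil$. Apply (T4), revealing $\gamma_t$ before $Y_t$. Except with probability $n^{-3}$, once $X_j$ has received $\Delta$ children while regular, its mass is at most $\exp(-\sum\zeta_t)\le n^{-12}$. It is then no longer regular. A union bound over $j$ proves (i), because $\log\Delta=(1+o(1))\rho^2/8$.

Let $H$ be the height. By (T2), Lemma \ref{lem:sep} applies with $\bar\eta=2\rho/\sqrt d$. With Lemma \ref{lem:radius} it gives
\[
1-(1-\bar\eta)^H\le(8+o(1))\,\bar\eta\rho^{-2}\log n=o(1).
\]
Thus $\bar\eta H=o(1)$ and $H\le(8+o(1))\rho^{-2}\log n$. Any two vertices are at most $2H$ edges apart, so Lemma \ref{lem:sep} also gives (ii).

At most $2\Delta^h$ vertices have depth at most $h$. For fixed $\delta>0$ and $h=(8-\delta)\rho^{-2}\log n$, this number is $o(n)$. That proves the claims on height and depth. The claim on norms follows from (ii) and Lemma \ref{lem:radius}.
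\end{proof}

In the unit cube, the height and the typical depth are both asymptotic to $\frac2{3\epsilon^2}\log n$ in this range, and almost every vertex is at distance about $(\frac23\log n)^{1/2}$ from the centre. For comparison, the bounds of \cite{anand} on depth and height after covering are $(1+o(1))\log n$ and $(e+o(1))\log n$, whatever the fixed step size.

\subsection{The Exact Exponent}

To pass from the shape of the tree to its hitting time, we need a lemma on branching random walks.

\begin{lem}\label{lem:brw}
Consider a rooted tree with $N$ vertices and height at most $H$, in which each vertex has at most $\Delta$ children, where $\Delta\ge2$. Put independent standard normal variables on the edges, and let $B_v$ be their sum along the path from the root to $v$. Then, for an absolute constant $C$,
\[
\E\max_vB_v\ge\sqrt{\frac2{\log\Delta}}\,\big(\log N-H\log(2+2\log\Delta)\big)-CH .
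\]
\end{lem}

\begin{proof}
We use induction on $H$; the case $N=1$ is clear. Let $N_1\ge N_2\ge\cdots$ be the sizes of the subtrees of the root. They sum to at least $N/2$, and $\sum_{j\le\Delta}1/j\le1+\log\Delta$. So some $j\le\Delta$ has
\[
jN_j\ge\frac N{2+2\log\Delta}.
\]
Among the first $j$ subtrees, enter the one whose edge to the root carries the largest variable. For a suitable absolute $C$, this variable has mean at least
\[
\sqrt{2\log j}-C\ge\sqrt{2/\log\Delta}\,\log j-C .
\]
The chosen subtree has at least $N_j$ vertices, and its variables are independent of the choice. Adding its inductive bound proves the lemma.
\end{proof}

\begin{thm}\label{thm:exact}
Fix $a>0$ and let the root be the centre. If $\epsilon=o(d^{1/4})$, then $\log\tau_a\ge(\frac a4-o(1))\sqrt d$ w.h.p. If in addition $\epsilon^2/\log d\to\infty$, then w.h.p.
\[
\log\tau_a=\Big(\frac a4+o(1)\Big)\sqrt d .
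\]
\end{thm}

\begin{proof}
Fix a small $\delta>0$. For the lower bound let $n=\lfloor e^{(1-\delta)a\sqrt d/4}\rfloor$. Lemma \ref{lem:radius} and (T5) give
\[
\Prob[\tau_a\le n]\le o(1)+2(n+1)\exp\Big(-\frac{a^2d}{(16+o(1))\log n}\Big)=o(1).
\]

For the upper bound let $n=\lfloor e^{(1+\delta)a\sqrt d/4}\rfloor$ and $V=\{X_0,\dots,X_n\}$. Theorem \ref{thm:shape} and Lemma \ref{lem:radius} apply, and we condition on a tree that satisfies their conclusions. The Sudakov--Fernique inequality \cite{vershynin} states that if all increments of one centred Gaussian process have at least the variance of the corresponding increments of another, then its expected maximum is at least as large. By Theorem \ref{thm:shape}(ii), it gives
\[
w(V)\ge(1-o(1))\,\rho\,\E\max_vB_v .
\]
Apply Lemma \ref{lem:brw} with $\log\Delta=(1+o(1))\rho^2/8$ and $H\le9\rho^{-2}\log n$. Both $H\log(2+2\log\Delta)$ and $\rho H$ are $o(\log n)$. Therefore
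\[
w(V)\ge(4-o(1))\log n=(1+\delta-o(1))\,a\sqrt d .
\]
Since $\max_V|v|^2=O(\sqrt d)$, (T6) gives $\tau_a\le n$ w.h.p.
\end{proof}

When $\epsilon\to0$, Theorem \ref{thm:lower} gives $\log\tau_a\ge(\frac a2-o(1))\sqrt d$. So vanishing steps at least double the exponent attained in Theorem \ref{thm:exact}.

\section{Future Work}

Several cases are not settled here.
\begin{itemize}
\item For fixed $\epsilon$ and $a>0$, does $\log\tau_a/\sqrt d$ converge? Is the lower bound $a/2$ sharp when $\epsilon\to0$ slowly?
\item What happens at the threshold $a=0$? In particular, how does the time to reach $[\frac12,1]\times[0,1]^{d-1}$ from a corner depend on $d$?
\item For slabs parallel to a face we have only a lower bound, and only for a central root. Is the exponent in Theorem \ref{thm:cube} sharp for long steps?
\item A flat torus has no centre to pull the tree back. Does the \rrt\ reach slabs of constant volume there in time polynomial in $d$?
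\end{itemize}

\section{Conclusion}

In a high-dimensional cube, the \rrt\ falls towards the centre and then spreads very slowly. For a fixed step size and any root, this produces a threshold for random half-spaces facing away from the root. Those of limiting volume above $\frac12$ are reached in $O(\sqrt d)$ steps in probability, while those of limiting volume $p\in(0,\frac12)$ take $e^{\Theta(\sqrt d)}$ steps with high probability.

For a central root and $\sqrt{\log d}\ll\epsilon\ll d^{1/4}$, the latter time is
\[
\exp\Big(\big(\tfrac14\Phi^{-1}(1-p)+o(1)\big)\sqrt d\Big).
\]
The \rrt\ can therefore need superpolynomial time in the dimension even when there are no obstacles and the goal fills nearly half of the space.

\end{document}
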